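# The Price of Limiting the Height of an Optimal Binary Search Tree

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine asymptotically how much the expected cost of a binary search tree on $n$ keys can increase when its height must stay within $\Delta$ of the minimum. Let $B=\frac12\log_2\log_2 n$. If $\Delta\ge3$ and $\Delta/B$ tends to a constant $\rho\ge0$, then the largest increase over all access distributions is $(y+o(1))B$, where $y\in(0,1]$ solves $y-1-\ln y=\rho$. In particular, any constant slack can cost $(\frac12-o(1))\log_2\log_2 n$ additional comparisons on average. The slack needed to keep the increase below a fixed positive constant is $(1+o(1))B\ln B$. Thus search trees behave differently from prefix codes, for which the increase is exponentially small in $\Delta$, uniformly in $n$. They exhibit a full trade-off curve, akin to the one that Saettler, Laber and Cicalese found for general decision trees, on a doubly logarithmic scale.

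**Keywords** Decision trees · Binary search trees · Bicriteria optimization · Lower bounds

## 1 Introduction

We consider the following classical case of the decision tree problem. There are $2n+1$ objects: $n$ ordered *keys* and the $n+1$ *gaps* that they delimit. An object is drawn from a known distribution $p$ and must be identified. A test compares it with a key, has three outcomes (smaller, equal, larger) and costs 1.

The decision trees for this problem are the binary search trees, with keys at the internal nodes and gaps at the leaves. Write $|u|$ for the distance of a node $u$ from the root of a tree $D$. A key $u$ has cost $d_D(u)=|u|+1$, and a gap $z$ has cost $d_D(z)=|z|$. The worst cost, or height, and the expected cost of $D$ are

$$\mathrm{cost}_W(D)=\max_o d_D(o),\qquad \mathrm{cost}_E(D)=\sum_o p(o)\,d_D(o).$$

Their minima are $OPT_W=\lceil\log(n+1)\rceil$ and $OPT_E(p)$. Throughout, $\log$ has base 2.

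Saettler, Laber and Cicalese [12] studied the conflict between these two measures for arbitrary tests and test costs. They proved that worst cost $(1+\rho)OPT_W$ is always compatible with expected cost $OPT_E/(1-e^{-\rho})$, and that this is tight. The best expected cost under such a limit is at most $OPT_W$, so their theorem bounds the additive loss by $e^{-\rho}OPT_W$. They contrast this with prefix codes, where allowing $\Delta\ge1$ levels beyond the minimum leaves a loss of at most $\psi^{1-\Delta}$, with $\psi$ the golden ratio [11].

How far can the general bound be improved for search trees? For an integer *slack* $\Delta\ge0$, define

$$\mathrm{loss}_n(\Delta)=\max_p\Big(\min\{\mathrm{cost}_E(D):\mathrm{cost}_W(D)\le OPT_W+\Delta\}-OPT_E(p)\Big).$$

Some slack is clearly needed. When $n=2^h-1$ and $\Delta=0$ only the complete tree is feasible, and the loss is $h-1$. The analogy with codes suggests that a few extra levels should make the loss negligible. We show that they do not, and we find the trade-off that holds instead.

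### 1.1 Our Results

Let

$$B=\tfrac12\log\log n,\qquad R(y)=y-1-\ln y\quad(0<y\le1).$$

The function $R$ decreases continuously from $\infty$ to $0$. Let $y_\rho$ be the solution of $R(y)=\rho$. It lies between $e^{-\rho-1}$ and $e^{-\rho}$.

In Section 2 we show that slack $R(y)B+o(B)$ suffices for a loss of at most $(1+o(1))yB$, uniformly for $B^{-2}\le y\le1$. In Section 3 we construct, for $1/B\le y<1$, a distribution on which every slack up to $R(y)B-3$ forces a loss of at least $yB-O(\log B)$. Together these bounds give

$$\mathrm{loss}_n(\Delta)=(y_\rho+o(1))\cdot\tfrac12\log\log n\qquad\text{if }\Delta\ge3\text{ and }\Delta/B\to\rho\in[0,\infty).$$

They also show that slack $(1+o(1))B\ln B$, which is $\Theta(\log\log n\cdot\log\log\log n)$, is necessary and sufficient to keep the loss below a fixed positive constant.

Both proofs view a search tree as a placement of the keys at dyadic rationals. For the upper bound we move the keys of selected layers of an optimal tree by randomized rounding. For the lower bound we use keys of probability zero to force a shallow tree to make many slightly unbalanced splits. Such splits cannot be realized by dyadic rationals with small denominators, so the probable keys are pushed down.

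### 1.2 Related Work

Algorithms for optimal height-restricted search trees go back to Garey [6]. Becker [2] treats constant slack in quadratic time.

The closest results concern restructuring. Evans and Kirkpatrick [4] show that any search tree can be brought to height $OPT_W+O(1)$ with no node dropping by more than $\log\log n+O(1)$ levels. If only the leaves matter, a drop of two levels suffices. Gagie [5] bounds the increase in expected cost, and Bose and Douïeb [3] improve his bound to $\log OPT_E$ plus lower-order terms. For the slacks considered here, these results give a loss of at most $(2+o(1))B$.

The lower bounds of [4] concern the largest drop in a prescribed tree, and do not bound the expected loss relative to an optimal tree. We know of no earlier unbounded lower bound on $\mathrm{loss}_n(\Delta)$ for $\Delta\ge3$.

Several of our ingredients are borrowed. The dyadic view is standard [7,10]. Combining the weights implied by a tree with uniform weights is used in [3,5]. Our instance takes from [12] the combination of geometrically decaying probabilities with light objects that matter only in the worst case. Averaging with exponential weights is familiar from rent-or-buy problems and bicriteria scheduling [1,9]. Proposition 3 is a discrete form of the occupation-time argument for Brownian motion [8].

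## 2 Trade-Off: Upper Bound

In all that follows, $n$ is larger than an absolute constant, and the constants in $O(\cdot)$ are absolute.

A *layout* is a sequence $0=x_0<x_1<\dots<x_n<x_{n+1}=1$ of dyadic rationals. Key $i$ sits at $x_i$, and the gaps occupy the intervals $[x_i,x_{i+1}]$. The *level* of $x$ is the least integer $j\ge0$ with $2^jx\in\mathbb Z$. In a layout, a key costs its level and a gap costs the larger level of its endpoints. A *dyadic interval* has the form $[t2^{-j},(t+1)2^{-j}]$ with $t,j$ integers.

**Lemma 1** *Let $H$ be a positive integer.*

*(a) A search tree of height at most $H$ has a layout with the same costs in which every gap has length at least $2^{-H}$.*

*(b) A layout in which every gap has length at least $2^{-H}$ yields a search tree of height at most $H$ in which no object costs more.*

**Proof** In a tree, the keys adjacent to a gap are its ancestors, and one of them is its parent. So a gap costs as much as its more expensive neighbor, and it suffices to compare the costs of keys.

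For (a), put the root at the midpoint of $[0,1]$ and recurse on the two halves.

For (b), round every position down to a multiple of $2^{-H}$. The positions stay distinct, no level increases, and all levels become at most $H$. Choose as root a key nearest to the midpoint. The smaller keys lie in the open left half and the larger keys in the open right half, so we can recurse. A key chosen in an interval of length $2^{-j}$ gets cost $j+1$. Its level is at least $j+1$, since it is interior to that interval. □

Fix $p$. We mix it with the uniform distribution on the keys, giving the latter weight $n^{-2}$. This changes the expected cost of every tree by at most $1/n$. At a price of $2/n$ in the loss, we may therefore assume that every key has probability at least $n^{-3}$.

Let $D_E$ be an optimal tree for $p$ and write $d=d_{D_E}$. Let $P(u)$ be the probability of the subtree of $D_E$ rooted at $u$, and let $N(u)$ be its number of gaps. We recall a standard fact. If a key $v$ is a grandchild of $u$, a single or double rotation lowers the cost of every object in the subtree of $v$ by at least 1. It raises the cost of the other objects in the subtree of $u$ by at most 1. By optimality,

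$$P(v)\le P(u)/2. \tag{1}$$

Hence $D_E$ has height at most $\ell=6\log n+2$. Put

$$\beta=\lceil\tfrac12\log\ell+5\log B\rceil+5=B+O(\log B).$$

The next lemma says that $\beta$ extra bits per key are usually enough to redistribute the space among the leaves at will.

**Lemma 2** *Let $F$ be a search tree of height at most $\ell$, and let $q$ be nonnegative weights on its leaves with sum at most 1. There is a random layout of $F$ such that:*

1. *every leaf $z$ always occupies an interval of length at least $q(z)/8$;*
2. *every key $u$ always has level at most $d_F(u)+2\beta$, and its level exceeds $d_F(u)+\beta$ with probability at most $B^{-10}$.*

**Proof** Increase $q$ so that its sum is 1, and extend it to subtrees by addition. The weight $\omega(u)=(q(u)+2^{-|u|})/2$ is additive over children and equals 1 at the root. We assign intervals $J_u$ from the top down, starting with $[0,1]$, and set $Y_u=|J_u|/\omega(u)$.

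At a key $u$, take the point that divides $J_u$ in proportion to the weights $\omega$ of the children. Round it randomly, without bias, to one of the two neighboring multiples of $2^{-|u|-k}$. Place $u$ there, and give the two parts of $J_u$ to the children. We use $k=\beta$ if $Y\ge1/2$ at every node from the root to $u$, and $k=2\beta$ otherwise.

A child has weight at least $2^{-|u|-2}$, so one step changes $Y$ by at most $2^{2-k}$. This is at most $1/8$ for $k=\beta$ and at most $1/(8\ell)$ for $k=2\beta$. Thus $Y\ge\frac12-\frac18-\frac18=\frac14$ throughout. The layout is therefore well defined, and item 1 holds.

Along a fixed path, $Y$ is a martingale starting at 1. By Kolmogorov's inequality, it falls below $1/2$ with probability at most $4\ell\,2^{4-2\beta}\le B^{-10}$. This proves item 2. □

We now cut $D_E$ into layers. Set

$$b=\lceil\sqrt B\,\rceil,\quad s=2\lceil10\log B\rceil,\quad b'=b-s-7,\quad \theta=1+\frac{b'}{\beta},\quad L=\Big\lceil\frac{4\ln B}{\ln\theta}\Big\rceil.$$

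Then $b'>0$, $L=O(\sqrt B\log B)$ and $B^4\le\theta^L\le2B^4$.

For a key $u$ let $\Lambda(u)=|u|+\log P(u)$. This is 0 at the root and grows by at most 1 along an edge. For $1\le i\le L$, an *$i$-mark* is a key that is the first on its path from the root to have $\Lambda\ge ib$. An *$i$-head* is a key exactly $s$ levels below an $i$-mark. By convention, the root is the only 0-mark and the only 0-head.

From the root down to an $i$-head we have $\Lambda<ib+s+1\le(i+1)b$. So every $(i+1)$-mark lies strictly below an $i$-head. For $i<L$, the *block* of an $i$-head is its subtree with the subtree of each $(i+1)$-mark contracted to a leaf.

*Layer $i$* consists of the objects that lie in the subtree of an $i$-head but not in that of an $(i+1)$-head. Keys in a layer $i<L$ satisfy $\Lambda<(i+2)b$. Let $S_i$ be the total probability of layers $i,\dots,L$.

Algorithm 1 has two parameters: the height $H=OPT_W+\Delta$, where $\Delta\ge3$, and a set $A\subseteq\{0,\dots,L-1\}$. Applying Lemma 2 *in* a dyadic interval $J$ means mapping its layout affinely onto $J$. This adds $\log(1/|J|)$ to the level of each key.

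---

**Algorithm 1** Procedure Place$(v,J)$, first called with the root of $D_E$ and $J=[0,1]$. Execute the first case that applies.

1. If $v$ is a gap, return.
2. *Rescue.* If $v$ is an $L$-head or $|J|<2^{9-H}N(v)$, apply Lemma 2 in $J$ to the whole subtree of $v$, with $q\equiv1/N(v)$.
3. *Respace.* If $v$ is an $i$-head with $i\in A$, apply Lemma 2 in $J$ to the block of $v$, with $q(z)=\frac12\big(\frac{P(z)}{P(v)}+\frac{N(z)}{N(v)}\big)$. For each leaf $z$ of the block, choose within its interval a dyadic interval $J_z$ at least a quarter as long, and call Place$(z,J_z)$.
4. *Copy.* Put $v$ at the midpoint of $J$, and call Place on its children with the two halves of $J$.

---

In a Respace step,

$$|J_z|\ge2^{-6}|J|\max\{P(z)/P(v),\ N(z)/N(v)\}. \tag{2}$$

If $z$ is a mark, then $\Lambda(z)-\Lambda(v)\ge b-s-1$, and (2) gives $|J_z|2^{|z|}\ge2^{b'}|J|2^{|v|}$. A Copy step preserves $|J|2^{|v|}$. Let $r_i=|A\cap\{0,\dots,i-1\}|$. It follows that every call on a key $v$ in the subtree of an $i$-mark satisfies

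$$|J|\ge2^{b'r_i-|v|}. \tag{3}$$

Call an object *rescued* if it lies in a subtree handled by a Rescue step.

**Proposition 1** *Suppose that $|A|=L-c$. In every execution, all gaps get length at least $2^{-H}$, and the rescued objects have total probability at most*

$$S_L+2^{\,9-\Delta+(c+2)b+(s+7)L}.$$

**Proof** Every call has $|J|\ge2^{3-H}N(v)$. This holds at the root because $\Delta\ge3$. Further calls are made only when $|J|\ge2^{9-H}N(v)$, and by (2) one step reduces $|J|/N$ by a factor of at most $2^6$. The first claim follows, using item 1 of Lemma 2 for the rescued gaps.

Rescues at $L$-heads account for probability at most $S_L$. Any other rescue occurs at a key $v$ in some layer $i<L$. Using (3) and $i-r_i\le c$, we get

$$P(v)<2^{(i+2)b-|v|}\le|J|\,2^{(c+2)b+(s+7)L}<N(v)\,2^{\,9-H+(c+2)b+(s+7)L}.$$

The rescued subtrees are disjoint, so their values $N(v)$ sum to at most $n+1\le2^{H-\Delta}$. □

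Define

$$g_i=\beta(S_i-\theta S_{i+1}),\qquad X=2\beta+bL=O(B\log B).$$

**Proposition 2** *Suppose that the rescued objects always have total probability at most $\varepsilon$. Averaged over the random choices, the expected cost of the layout is at most*

$$OPT_E+\sum_{i\in A}g_i+B^{-7}+\varepsilon X.$$

*If Rescue is disabled, the same bound holds with $\varepsilon=0$.*

**Proof** Give an object $o$ in layer $i$ the target

$$\tau(o)=d(o)-b'r_i+\beta\,\mathbf 1[i\in A].$$

The $p$-average of the targets is

$$OPT_E+\sum_{i\in A}\big(\beta(S_i-S_{i+1})-b'S_{i+1}\big)=OPT_E+\sum_{i\in A}g_i.$$

By (3) and Lemma 2, every object costs at most $d(o)+2\beta\le\tau(o)+X$. It remains to bound the probability of missing the target.

Call a key *unlucky* if it is placed by Respace and the exceptional event of Lemma 2 occurs for it. By (3), a key that is neither rescued nor unlucky meets its target.

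Now let $z$ be a gap in layer $i$ that is not rescued and has no unlucky neighbor. If $i\ge1$, suppose also that $z$ is neither the first nor the last gap below its $i$-mark. Each neighbor $u$ of $z$ is then an ancestor of $z$ within the subtree of that mark, and $d(u)\le d(z)$. If $u$ is in layer $i$, it meets its own target. Otherwise it lies above the $i$-head and is placed by Copy, at level at most $d(u)-b'r_i$. In both cases its level is at most $\tau(z)$, so $z$ meets its target.

Objects that are unlucky, or are gaps with an unlucky neighbor, have expected total probability at most $2B^{-10}$. The excluded first and last gaps lie below at most two heads per mark. By (1), their total probability is at most $2L\,2^{-s/2}\le2LB^{-10}$. Finally, $(2+2L)B^{-10}X\le B^{-7}$. □

**Theorem 1** *There is an absolute constant $C$ such that, for all sufficiently large $n$:*

1. $\mathrm{loss}_n(3)\le B+C\log B$;
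2. *if $B^{-2}\le y\le1$ and $\Delta\ge R(y)B+C\sqrt B\log^2B$, then* $\mathrm{loss}_n(\Delta)\le y\,(B+C\log B)$.

**Proof** For item 1, apply Lemma 2 to $D_E$ with uniform $q$. Every gap gets length at least $2^{-OPT_W-3}$, and the cost of each object rises by at most $\beta+1$ on average. Take the best outcome and use Lemma 1(b).

For item 2, we first exploit the optimality of $D_E$. Run Algorithm 1 with $A=\{i\}$ and Rescue disabled. By Lemma 1(b), applied with a large enough height, no layout has expected cost below $OPT_E$. Hence Proposition 2 gives

$$g_i':=g_i+B^{-7}\ge0\qquad(0\le i<L).$$

By telescoping,

$$\sum_{i<L}\theta^ig_i'+\beta\theta^LS_L=\beta+B^{-7}\sum_{i<L}\theta^i\le\beta+1. \tag{4}$$

In particular, $S_L\le2B^{-4}$.

Let $c=\lceil1+R(y)/\ln\theta\rceil$. Since $R(y)\le2\ln B$, we have $c\le L$. Let $A$ contain all indices except the $c$ with the largest values $g_i'$. The numbers $\alpha_i=(1-y\theta^i)^+$ lie in $[0,1]$ and satisfy

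$$\sum_i\alpha_i\le1+\int_0^\infty(1-y\theta^x)^+dx=1+\frac{R(y)}{\ln\theta}\le c.$$

So the $c$ largest values $g_i'$ sum to at least $\sum_i\alpha_ig_i'$. By (4),

$$\sum_{i\in A}g_i\le\sum_{i<L}(1-\alpha_i)g_i'\le y\sum_{i<L}\theta^ig_i'\le y(\beta+1).$$

Since $b/\ln\theta=B+O(\sqrt B\log B)$, we have

$$(c+2)b+(s+7)L=R(y)B+O(\sqrt B\log^2B).$$

For $C$ large enough, Proposition 1 therefore bounds the rescued probability by $3B^{-4}$. Take the best outcome of Algorithm 1 and apply Lemma 1(b). We obtain a tree of height at most $H$ whose loss is at most

$$y(\beta+1)+B^{-7}+3B^{-4}X+2/n\le y(\beta+2).\qquad\square$$

## 3 Trade-Off: Lower Bound

We now show that neither the scale $B$ nor the function $R$ can be improved. The main step is the following construction.

**Theorem 2** *Let $n$ be sufficiently large and let $1/B\le y<1$. There is a distribution $p$, supported on the keys, with the following property. If $\Delta\ge0$ is an integer with $\Delta+3\le R(y)B$, then every search tree $D$ with $\mathrm{cost}_W(D)\le OPT_W+\Delta$ satisfies*

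$$\mathrm{cost}_E(D)\ge OPT_E(p)+yB-25\log B.$$

**Theorem 3** *As $n\to\infty$:*

1. *if $\Delta=\Delta(n)\ge3$ and $\Delta/B\to\rho\in[0,\infty)$, then* $\mathrm{loss}_n(\Delta)=(y_\rho+o(1))B$;
2. *for every fixed $x>0$, the least $\Delta$ with $\mathrm{loss}_n(\Delta)\le x$ is $(1+o(1))B\ln B$.*

**Proof** For item 1, Theorem 2 eventually applies to every fixed $y<y_\rho$. If $\rho>0$, the second part of Theorem 1 eventually applies to every fixed $y\in(y_\rho,1]$. If $\rho=0$, use its first part and the fact that the loss is nonincreasing in $\Delta$.

For item 2, use Theorem 1 with $y=x/(2B)$ and Theorem 2 with $y=(\log^2B)/B$. In both cases $R(y)=(1+o(1))\ln B$. □

### 3.1 The Structure of the Instance in Theorem 2

**The parameters.** Let

$$m=\lfloor\tfrac12\log n\rfloor,\quad w=\lceil4\log B\rceil,\quad h=m+w,\quad \vartheta=y^{-1/m},\quad \kappa=B(\vartheta-1).$$

Then $\sqrt m=\Theta(2^B)$, $(2/3)^w\le B^{-2}$ and

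$$B\ln(1/y)\le\kappa m\le2B\ln B. \tag{5}$$

For $a\in(-1,1)$ consider the relative entropy

$$K(a)=\frac{1+\delta}2\log\frac{1+\delta}{1+a}+\frac{1-\delta}2\log\frac{1-\delta}{1-a},$$

where $\delta\in(0,1)$ is chosen so that $K(0)=\kappa$. Pinsker's inequality gives $K(a)\ge(a-\delta)^2/2$. Consequently,

$$\delta^2\le2\kappa,\qquad \delta\sqrt m\le B,\qquad a^2\le4(K(a)+\kappa). \tag{6}$$

**The skeleton.** Start with the complete binary tree whose keys are the binary strings of length less than $h$. Its leaves, the strings of length $h$, are called *slots*. Let $U_0,U_1,\dots,U_h$ be a random path from the root that turns right with probability $(1+\delta)/2$, independently at each step. Let $\mu(u)$ be the probability that it visits $u$. Each turn has probability at most $2/3$.

**The light keys.** Choose positive integers $N_z\ge\mu(z)(n+1)/2$, one for each slot $z$, with sum $n+1$. This is possible because $2^h=o(n)$. Insert $N_z-1$ keys of probability zero in slot $z$, so that it contains $N_z$ gaps. There are now exactly $n$ keys.

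**The distribution.** Put

$$Q_i=\frac{\vartheta^{-i}-y}{1-y}\quad(0\le i\le m),\qquad \pi_i=Q_i-Q_{i+1}\quad(0\le i<m).$$

Since $Q_0=1$ and $Q_m=0$, the $\pi_i$ form a distribution. To sample from $p$, draw $i$ from $\pi$, independently of the path, and return the key $U_{i+w}$. Any two of the $\pi_i$ are within a factor $1/y\le B$. This and a direct calculation give

$$\pi_i\le\frac Bm,\qquad B\pi_i-\kappa Q_{i+1}=B(Q_i-\vartheta Q_{i+1})=\frac{\kappa y}{1-y}. \tag{7}$$

The skeleton, with arbitrary trees in its slots, is a search tree. Hence

$$OPT_E(p)\le\sum_{i<m}\pi_i\,(i+w+1). \tag{8}$$

### 3.2 Proof of Theorem 2

Fix $\Delta$ and $D$ as in the theorem, and note that $\Delta+3\le B\ln B$. Take the layout of $D$ from Lemma 1(a). Ancestors and descendants will always refer to the skeleton.

For a skeleton node $u$, let $J_u$ be the interval formed by the gaps below $u$, and let $\nu(u)=|J_u|$. Since $2^{OPT_W}\le2(n+1)$, the height limit gives

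$$\nu(u)\ge2^{-\Delta-2}\mu(u). \tag{9}$$

A skeleton key $u$ sits at the common endpoint of $J_{u0}$ and $J_{u1}$. Define its *imbalance* $a_u\in(-1,1)$ by $\nu(u1)=\nu(u)(1+a_u)/2$. Along the random path write

$$a_i=a_{U_i},\qquad M_i=i+\log\nu(U_i),\qquad \xi_i=M_{i+1}-M_i.$$

Thus $M_0=0$ and $\xi_i=\log(1\pm a_i)$, with the plus sign for a right turn. It follows that

$$\mathbb E[\xi_i\mid U_i]=\kappa-K(a_i). \tag{10}$$

The chain rule for relative entropy and (9) give

$$\sum_{i<h}\mathbb E K(a_i)=\mathbb E\log\frac{\mu(U_h)}{\nu(U_h)}\le\Delta+2. \tag{11}$$

Put $\eta_i=K(a_i)+\kappa$. By (5), (6) and (11),

$$a_i^2\le4\eta_i,\qquad \sum_{i<h}\mathbb E\eta_i\le B^2. \tag{12}$$

By (10) and (11), the height limit forces $M$ to drift upward. We will show that almost all of this drift must come from nodes below which the keys are expensive. Set

$$k=B-20\log B,\qquad \zeta=B^42^{-B},\qquad \sigma=2^{w+1}\zeta,$$

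$$\Gamma=\{t+\log(j/j'):\ t,j,j'\in\mathbb Z,\ 1\le j\le2^k,\ 1\le j'\le2^w\}.$$

Call $u$ *aligned* if $\log\nu(u)$ is within distance $\sigma$ of $\Gamma$. Since $\Gamma$ has period 1, the node $U_i$ is aligned exactly when $M_i$ is within distance $\sigma$ of $\Gamma$. Let $f_i$ be the probability that $U_i$ is **not** aligned.

**Proposition 3** *For $0\le j\le m$ we have $\mathbb EM_j\le\kappa\sum_{i<j}f_i+1$.*

**Proof** Let $\chi_i$ indicate the event that $U_i$ is aligned and $K(a_i)<\kappa$. By (10), it suffices to prove

$$\sum_{i<m}\mathbb E\big[(\kappa-K(a_i))\chi_i\big]\le1. \tag{13}$$

Let $Z$ be the set of reals within distance $2\sigma$ of $\Gamma$. Its measure in one period is

$$\lambda\le4\sigma\,2^{k+w}\le32B^{-8}.$$

Integrating twice, we obtain a 1-periodic function $\varphi$ with a Lipschitz derivative and $\varphi''=\mathbf 1_Z-\lambda$ almost everywhere. The derivative has mean zero and oscillation at most $\lambda$. Thus $|\varphi'|\le\lambda$, and $\varphi$ has oscillation at most $\lambda$.

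Consider the remainder

$$T_i=\varphi(M_{i+1})-\varphi(M_i)-\varphi'(M_i)\xi_i.$$

The bounds $\varphi''\ge-\lambda$ and $|\varphi'|\le\lambda$ imply $T_i\ge-2\lambda\min\{\xi_i^2,|\xi_i|\}$. We claim that

$$\mathbb E\big[\min\{\xi_i^2,|\xi_i|\}\mid U_i\big]\le33\eta_i.$$

If $|a_i|\le1/2$, then $|a_i|\le|\xi_i|\le2|a_i|$, so $\xi_i^2\le16\eta_i$. Otherwise $\eta_i\ge1/16$. Since $\xi_i\le1$, we have $|\xi_i|\le2-\xi_i$, and (10) gives $\mathbb E[|\xi_i|\mid U_i]\le2+\eta_i\le33\eta_i$. This proves the claim.

When $\chi_i=1$ we have a better bound on $T_i$. In that case $a_i^2\le8\kappa$, so $|\xi_i|\le2\sqrt{8\kappa}\le\sigma$ by (5). The whole segment from $M_i$ to $M_{i+1}$ then lies in $Z$, and

$$T_i=(1-\lambda)\xi_i^2/2\ge a_i^2/4.$$

By (10), the linear term $\varphi'(M_i)\xi_i$ has conditional mean at least $-\lambda\eta_i$. Combining these estimates,

$$\mathbb E[\varphi(M_{i+1})-\varphi(M_i)]\ge\tfrac14\mathbb E[a_i^2\chi_i]-67\lambda\,\mathbb E\eta_i.$$

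Summing and using (12), we get

$$\sum_{i<m}\mathbb E[a_i^2\chi_i]\le4\lambda(1+67B^2)=O(B^{-6}).$$

Finally, (10) and Jensen's inequality give $\kappa-K(a)\le\log(1+\delta a)\le2\delta|a|$. By Cauchy–Schwarz and (6), the left side of (13) is at most $2\delta\sqrt m\cdot O(B^{-3})=O(B^{-2})$. □

Let $|u|<m$. Call a key $v$ exactly $w$ levels below $u$ *regular* if the absolute imbalances on the path from $u$ to $v$, both ends included, sum to at most $\zeta$.

**Proposition 4** *If $u$ is not aligned, then at most one regular key $v$ exactly $w$ levels below it has $d_D(v)\le\log(1/\nu(u))+k$.*

**Proof** Rescale $J_u$ to $[0,1]$. If all imbalances were zero, the keys $w$ levels below $u$ would sit at the distinct odd multiples of $2^{-w-1}$. We first check that a regular key $v$ is within $\zeta/2$ of this ideal position.

Its relative position in $J_v$ is $(1-a_v)/2$. On passing to a parent with imbalance $a$, a relative position $x\in[0,1]$ becomes

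$$\frac x2-\frac{ax}2\qquad\text{or}\qquad\frac{1+x}2-\frac{a(1-x)}2,$$

according to the side. Each step thus adds at most $|a|/2$ to the error, as required.

Hence two distinct regular keys lie at distance $\nu(u)\,j'2^{-w}(1+\epsilon)$, for some integer $1\le j'\le2^w$ and some $|\epsilon|\le2^w\zeta\le1/2$. Suppose that both have level at most $t=\lfloor\log(1/\nu(u))+k\rfloor$. Their distance is then also $j2^{-t}$, for an integer $1\le j\le2^t\nu(u)\le2^k$. Therefore

$$\log\nu(u)=w-t+\log(j/j')-\log(1+\epsilon).$$

Since $|\log(1+\epsilon)|\le2|\epsilon|\le\sigma$, the node $u$ is aligned, a contradiction. □

Let $V_i=\sum_{j=i}^{i+w}|a_j|$, so that $U_{i+w}$ is regular exactly when $V_i\le\zeta$.

**Lemma 3** *For $0\le i<m$,*

$$\mathbb E\,d_D(U_{i+w})\ge i-\mathbb EM_i+kf_i-k\Pr[V_i>\zeta]-2.$$

**Proof** Write $d^*=d_D(U_{i+w})$ and $t_j=\log(1/\nu(U_j))=j-M_j$. We bound the positive and negative parts of $d^*-t_i$ separately.

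Given $U_i$, any one key is reached as $U_{i+w}$ with probability at most $(2/3)^w\le B^{-2}$. Proposition 4 thus yields

$$\mathbb E(d^*-t_i)^+\ge k\big(f_i-\Pr[V_i>\zeta]-B^{-2}\big).$$

For the negative part, the sequence $t_j$ increases from $t_0=0$, so

$$(t_i-d^*)^+\le\sum_{j=1}^i(t_j-t_{j-1})\,\mathbf 1[d^*<t_j].$$

Condition on $U_j$, which determines $t_j-t_{j-1}$. Two points of level less than $t_j$ are more than $2^{-t_j}$ apart, so $J_{U_j}$ contains at most one of them. Hence

$$\Pr[d^*<t_j\mid U_j]\le(2/3)^{i+w-j}.$$

By (10) and (11), $\mathbb E(t_j-t_{j-1})\le\Delta+3$. Therefore

$$\mathbb E(t_i-d^*)^+\le3(\Delta+3)B^{-2}\le1.$$

Subtracting this from the first estimate, and using $kB^{-2}\le1$, proves the lemma. □

We can now complete the proof of Theorem 2. Irregular keys contribute little: by Markov's inequality, (7), (12) and Cauchy–Schwarz,

$$k\sum_{i<m}\pi_i\Pr[V_i>\zeta]\le\frac{kB(w+1)}{m\zeta}\sum_{j<h}\mathbb E|a_j|\le\frac{kB(w+1)}{m\zeta}\cdot2B\sqrt h=O\Big(\frac{\log B}B\Big)\le1.$$

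Average Lemma 3 with the weights $\pi_i$, apply Proposition 3, and subtract (8). This gives

$$
\begin{aligned}
\mathrm{cost}_E(D)-OPT_E(p)&\ge\sum_{i<m}\pi_i\Big(kf_i-\kappa\sum_{j<i}f_j\Big)-w-5\\
&\ge\sum_{i<m}f_i\,(B\pi_i-\kappa Q_{i+1})-25\log B\\
&=\frac y{1-y}\,\kappa\sum_{i<m}f_i-25\log B,
\end{aligned}\tag{14}
$$

where the last step is (7).

On the other hand, (10) and (11) give $\mathbb EM_m\ge\kappa m-\Delta-2$. By Proposition 3, (5) and the assumption on $\Delta$,

$$\kappa\sum_{i<m}f_i\ge\kappa m-\Delta-3\ge B\ln(1/y)-R(y)B=(1-y)B.$$

Substituting this in (14) gives a loss of at least $yB-25\log B$. □

## 4 Further Observations and Open Problems

The zero probabilities in our instance are inessential. Mixing $p$ with the uniform distribution on all objects, with weight $n^{-2}$, changes the loss by at most $2/n$. Successful searches, by contrast, are essential: if only gaps have positive probability, constant slack gives a loss of at most 2 [4]. Since Theorem 1 allows arbitrary distributions and Theorem 2 uses only keys, Theorem 3 also holds when all searches are required to be successful.

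Our results are asymptotic. We have not optimized the error terms, and they dominate at practical values of $n$.

Two questions about search trees remain. For $\Delta\in\{1,2\}$, Theorem 2 gives a loss of at least $(1-o(1))B$, but our matching upper bound needs $\Delta\ge3$. Also, we do not know whether the slack needed for a fixed loss $x$ is $B(\ln(B/x)-1)+o(B)$. Theorem 1 gives this as an upper bound, while the $O(\log B)$ error in Theorem 2 lets us match only its leading term.

Finally, the separation from prefix codes proved here is additive. It does not decide the multiplicative question for arbitrary unit-cost tests posed in [12].
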